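# Optimal Delivery for Bounded-Subset Coded Caching with Enough Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Cai and Shi obtained $K$-user coded caching schemes with polynomial subpacketization $F$ by indexing packets with the $m$-subsets of $\mathbb Z_K$ that have a long cyclic gap. Each packet is stored by the users outside its index. We determine the optimal worst-case delivery rate of this placement for all its parameters, provided that there are $N\ge m$ files and that packets may be symbols of a field with more than $mF$ elements. The original delivery is then suboptimal unless the placement is that of Maddah-Ali and Niesen. More generally, suppose that the number of packets with a given index depends only on its cyclic sequence of gap lengths, and does not drop when two consecutive gaps are merged. Under the same assumptions, the optimal rate is $\frac{m(m+1)}{K}\,\mathbb E\frac1{s+1}$, where $s$ is the number of gaps in the index of a uniformly random packet.

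## I. Introduction

In a $(K,M,N)$ caching system, a server holding $N$ files broadcasts to $K$ users, each of which can store the equivalent of $M$ files. The caches are filled first, every user then requests a file, and one coded broadcast must satisfy all the requests. The worst-case length of this broadcast, measured in files, is the *rate*.

For $t=KM/N$, the scheme of Maddah-Ali and Niesen [1] has rate $\frac{K-t}{t+1}$, which is optimal under uncoded placement when $N\ge K$ [2], [3]. It cuts each file into $\binom Kt$ packets. This number, the *subpacketization*, can be reduced at some cost in rate, for instance by placement delivery arrays [4] or Ruzsa–Szemerédi graphs [5].

Song, Cai and Shi [6] reduced it by arranging the users on a cycle. Put $m=K-t$ and fix $0\le n\le t$. They keep only the packets whose $t$ caching users include $t-n$ consecutive ones. The complements of these sets of users are the *$(m)_\ell$-bounded subsets* of $\mathbb Z_K$, where $\ell=t-n+1$, and for fixed $n$ there are $O(K^{n+1})$ of them. The delivery is inherited from [1], with one XOR for each bounded $(m-1)$-subset. We ask how many of these transmissions the placement really needs.

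Delivery for cyclic placements has mainly been studied in multi-access networks [7]–[11]. The closest result is that of Wan, Wei, Cheng and Caire [10]. For the placement in which a packet is known to $r$ disjoint arcs of equal length, they showed that the optimal rate is $\frac{m(m+r)}{K(r+1)}$ when $N\ge K$. This answers our question for $n=0$. For $n\ge1$, the bounded-subset placement is in general not a mixture of arc placements, even with unequal lengths (Remark 2).

In this paper we answer the question for every $n$ when $N\ge m$. We do so for all *merge-closed* placements, in which the number of packets missed by a set $S$ of users depends only on the cyclic sequence of gap lengths of $S$, and does not drop when consecutive gaps are merged. For $N\ge m$, the optimal rate over all delivery schemes, linear or not, is
$$R_{\rm opt}=\frac{m(m+1)}{K}\;\mathbb E\,\frac{1}{s(S)+1}.$$
Here $S$ is the index of a uniformly random packet and $s(S)$ is its number of gaps. A linear scheme attains this rate over any field with more than $mF$ elements.

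For bounded subsets with $2n+1<t$, the rate $\frac{m-1}{n+1}$ of [6] drops to
$$R_{\rm opt}=\frac{m+n}{K}\left(\frac{1}{n+1}+\frac{m-1}{n+2}\right).$$
In this range we also give an explicit optimal code over any field with an element of order $K$. The general formula contains the exact rate of [10]. It also gives the optimal delivery for the placement of Singh, Mahesh and Rajan [11] for multi-access networks with private caches.

Our converse is the usual acyclic bound [2], [3], [12]. Compression of XOR messages appears in [7]. The use of minors of a generic matrix, with one column per user, as coding coefficients is due to [10]. The new steps are to select the minors by a simplicial complex attached to the placement, and to prove decodability by relabeling the users adaptively. Comparing set families through generic minors follows Kalai's notion of weak isomorphism [13], [14], and our relabeling resembles Foata's transformation of words [15].

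Section II gives the model and the converse. Section III studies merge-closed families. Section IV contains the construction and the theorems, and Section V concludes.

## II. Preliminaries

Write $[a]=\{1,\dots,a\}$, and let $\binom Xm$ be the family of $m$-subsets of $X$. For $\mathcal F\subseteq\binom Xm$, the *shadow* $\partial\mathcal F$ consists of the $(m-1)$-subsets of members of $\mathcal F$. Index sets of matrices carry a fixed order, and $H[U,T]$ is the submatrix of $H$ with rows $U$ and columns $T$. The empty determinant is $1$.

The users form the set $\mathbb Z_K$. Throughout, $1\le m\le K-1$ and $t=K-m$. A *placement* is a nonzero function $w:\binom{\mathbb Z_K}{m}\to\mathbb Z_{\ge0}$. Each file has $w(S)$ packets with index $S$, and these are cached by exactly the users outside $S$. Thus $F=\sum_Sw(S)$. We identify a family $\mathcal F$ with its indicator function, and then write $W_{d,S}$ for the packet of file $d$ with index $S$.

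Packets are symbols of a finite alphabet $\mathbb F$. A delivery scheme has rate $R$ if, for each demand $(d_0,\dots,d_{K-1})\in[N]^K$, the broadcast takes at most $|\mathbb F|^{RF}$ values and every user $k$ can recover file $d_k$ from it and its cache. Let $R_{\rm opt}(w)$ be the infimum of $R$ over all alphabets and all schemes. Since the alphabet is arbitrary, packets may be split further.

Define
$$\lambda(w)=\sum_{i=1}^m\ \sum_{S\supseteq\{0,\dots,i-1\}}w(S).$$
The following is the acyclic bound of [2], [3], [12], applied to consecutive users.

**Lemma 1.** *If $N\ge m$, then $R_{\rm opt}(w)\ge\lambda(w)/F$.*

*Proof.* Let user $k$ request file $k+1$, for $0\le k<m$. For $i\in[m]$, call a packet of file $i$ *free* if its index contains $\{0,\dots,i-1\}$. There are $\lambda(w)$ free packets. Fix the values of all other packets in the library.

User $k$ caches no free packet of the files $k+1,\dots,m$, so its cache is determined by the files $1,\dots,k$. By induction on $k$, the broadcast alone determines the files $1,\dots,m$. Hence it takes at least $|\mathbb F|^{\lambda(w)}$ values. ∎

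From now on, $\mathbb F$ is a finite field.

## III. Merge-Closed Families of Subsets of $\mathbb Z_K$

The *gaps* of an $m$-set $S$ are the maximal arcs of $\mathbb Z_K\setminus S$, and $s(S)$ is their number. Their lengths, in cyclic order and up to rotation, form the *gap sequence* of $S$. For $1\le\ell\le t+1$, the family $\mathcal B_{K,\ell}(m)$ of $(m)_\ell$-bounded subsets [6] consists of the $m$-sets with a gap of length at least $\ell-1$.

**Definition 1.** A placement $w$ is *merge-closed* if

1. $w(S)$ depends only on the gap sequence of $S$, and
2. this value does not decrease when two cyclically consecutive terms of the sequence are replaced by their sum.

**Remark 1.** A merge-closed placement is invariant under rotation, so it has $M/N=t/K$. The family $\mathcal B_{K,\ell}(m)$ is merge-closed, because merging cannot shorten the longest gap.

For $k\in S$, let $c_1,\dots,c_s$ be the gap lengths in the order in which they are met along $k,k+1,\dots,k+K-1$. Put
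$$\sigma_k(S)=\{c_1,\ c_1+c_2,\ \dots,\ c_1+\dots+c_{s-1}\}\subseteq[t-1].$$
Number the members of $S$ from $1$ to $m$, starting at $k$. Then $S$ is specified by $\sigma=\sigma_k(S)$ together with the choice of the $|\sigma|+1$ members that are immediately followed by a gap. Every $\sigma\subseteq[t-1]$ with $|\sigma|<m$ occurs with every such choice.

For a merge-closed family $\mathcal F$, let
$$\Sigma=\{\sigma_k(S):S\in\mathcal F,\ k\in S\}.$$
Since $\sigma_k(S)$ determines the gap sequence, an $m$-set $S\ni k$ belongs to $\mathcal F$ if and only if $\sigma_k(S)\in\Sigma$. Deleting an element of $\sigma_k(S)$ merges two consecutive gaps, so $\Sigma$ is closed under taking subsets.

Take $m+1$ new symbols $A=\{\alpha_0,\dots,\alpha_m\}$ and let $I=A\cup[t-1]$, so that $|I|=K$. The *model* of $\mathcal F$ is
$$\mathcal G=\Big\{G\in\binom Im:\ G\cap[t-1]\in\Sigma\Big\}.\tag{1}$$
Its shadow has exactly the size that Lemma 1 calls for.

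**Lemma 2.** *If $\mathcal F$ is merge-closed with model $\mathcal G$, then*
$$|\partial\mathcal G|=\lambda(\mathcal F)=\frac{m(m+1)}K\sum_{S\in\mathcal F}\frac1{s(S)+1}.$$

*Proof.* An $(m-1)$-set $U\subseteq I$ lies in $\partial\mathcal G$ if and only if $U\cap[t-1]\in\Sigma$. Indeed, $\Sigma$ is closed under subsets, and a further element of $A$ can always be added to $U$. Hence
$$|\partial\mathcal G|=\sum_{\sigma\in\Sigma}\binom{m+1}{m-1-|\sigma|}=\sum_{\sigma\in\Sigma}\binom{m+1}{|\sigma|+2}.\tag{2}$$

A set $S\ni0$ contains $\{0,\dots,i-1\}$ exactly when none of its first $i-1$ members is followed by a gap. So there are $\binom{m-i+1}{|\sigma|+1}$ such sets with $\sigma_0(S)=\sigma$. Summing over $i\in[m]$ gives $\binom{m+1}{|\sigma|+2}$, which proves the first equality.

In particular, each $\sigma$ of size $s-1$ arises from $\binom ms$ sets containing $0$. Since $\binom{m+1}{s+1}=\frac{m+1}{s+1}\binom ms$, the sum (2) equals
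$$\sum_{S\in\mathcal F,\ 0\in S}\frac{m+1}{s(S)+1}.$$
By rotation invariance, $0$ can be replaced by any user. Averaging over the $K$ users proves the second equality. ∎

Next we compare $\mathcal F$ with its model from the point of view of one user.

**Definition 2.** Let $J$ and $I$ be finite sets of equal size. An *adaptive relabeling* $\phi:2^J\to2^I$ is defined recursively. If $J$ is empty, it is the unique map. Otherwise there are $j\in J$, $i\in I$ and adaptive relabelings $\phi',\phi'':2^{J\setminus\{j\}}\to2^{I\setminus\{i\}}$ such that
$$\phi(S)=\begin{cases}\phi'(S),&j\notin S,\\ \{i\}\cup\phi''(S\setminus\{j\}),&j\in S.\end{cases}$$

In other words, the elements of $J$ are inspected one at a time. Each receives an unused label, which may depend on the earlier answers, before we learn whether it lies in $S$. The set $\phi(S)$ consists of the labels given to the members of $S$.

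**Lemma 3.** *Let $I=A\cup[t-1]$. For each $k\in\mathbb Z_K$ there is an adaptive relabeling $\phi_k:2^{\mathbb Z_K}\to2^I$ such that $\phi_k(S)\cap[t-1]=\sigma_k(S)$ for every $m$-set $S\ni k$.*

*Proof.* Inspect $k,k+1,\dots,k+K-1$ in this order. If the previously inspected user was the $z$-th non-member found, and $z\le t-1$, give the current user the label $z$. Otherwise give it the first unused symbol of $A$.

Suppose $|S|=m$. There are $t$ non-members, so each of the first $t-1$ is followed by another inspected user. Hence every label in $[t-1]$ is used once, and exactly $m+1$ users need a symbol of $A$. The rule therefore never fails on an $m$-set. If it fails on another set, assign the unused labels in a fixed order from that point on.

Finally, for an $m$-set $S\ni k$, a label $z\in[t-1]$ lies in $\phi_k(S)$ exactly when the $z$-th non-member ends a gap. This says that $z\in\sigma_k(S)$. ∎

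**Example 1.** Let $K=7$, $m=3$ and $\ell=4$. The family $\mathcal B_{7,4}(3)$ has $21$ members, with gap sequences $(4)$ and $(1,3)$. Thus $\Sigma=\{\emptyset,\{1\},\{3\}\}$ and $|\partial\mathcal G|=6+4+4=14$, while the scheme of [6] sends $21$ packets. For $S=\{0,2,6\}$ and $k=0$, the users $0,\dots,6$ receive the labels $\alpha_0,\alpha_1,1,\alpha_2,2,3,\alpha_3$. So $\phi_0(S)=\{\alpha_0,1,\alpha_3\}\in\mathcal G$.

An adaptive relabeling need not preserve inclusions or shadows. What we need from it is the following.

**Lemma 4.** *Let $\phi:2^J\to2^I$ be an adaptive relabeling, and let $Z=(z_{ij})_{i\in I,j\in J}$ be a matrix of indeterminates. For every $r\ge0$ and every $\mathcal E\subseteq\binom Jr$, the polynomial*
$$\det\Big(\det Z[\phi(S'),S]\Big)_{S',S\in\mathcal E}$$
*is nonzero over every field.*

*Proof.* We use induction on $|J|$, the empty case being trivial. Take $i,j,\phi',\phi''$ as in Definition 2. Set $z_{ij}=1$, and set the other entries of row $i$ and column $j$ to $0$. Since $i\in\phi(S')$ if and only if $j\in S'$, the $(S',S)$ entry becomes

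- $0$, if exactly one of $S,S'$ contains $j$;
- $\det Z[\phi'(S'),S]$, if neither does;
- $\pm\det Z[\phi''(S'\setminus\{j\}),S\setminus\{j\}]$, if both do.

The last sign is the product of a sign depending on $S'$ and one depending on $S$. The matrix is now block diagonal, and both blocks have nonzero determinant by induction. The product of these two polynomials is nonzero, so the original polynomial is nonzero. ∎

## IV. Coded Caching With Optimal Delivery

Let $\mathcal F\subseteq\binom{\mathbb Z_K}m$. Let $H$ be a matrix over $\mathbb F$ with an arbitrary row set $I$ and column set $\mathbb Z_K$, and let $\mathcal G\subseteq\binom Im$. For each user $k$, put $\mathcal F_k=\{S\in\mathcal F:k\in S\}$ and
$$\Gamma_k=\big(\det H[G,S]\big)_{G\in\mathcal G,\ S\in\mathcal F_k}.$$

**Construction 1.**

(i) (Placement Scheme) User $k$ stores $W_{d,S}$ for all $d\in[N]$ and $S\in\mathcal F\setminus\mathcal F_k$.

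(ii) (Delivery Scheme) For each $T\in\partial\mathcal F$, the server computes
$$X_T=\sum_{j:\ T\cup\{j\}\in\mathcal F}W_{d_j,T\cup\{j\}}.$$
In characteristic $2$ these are the XORs used in [6]. The server transmits only
$$Y_U=\sum_{T\in\partial\mathcal F}\det H[U,T]\;X_T,\qquad U\in\partial\mathcal G.$$

(iii) (Decoding Scheme) For each $G=\{g_1<\dots<g_m\}\in\mathcal G$, user $k$ computes
$$\sum_{i=1}^m(-1)^{i-1}H_{g_i,k}\,Y_{G\setminus\{g_i\}}.\tag{3}$$
It removes the contribution of its cached packets and solves the resulting linear system.

**Lemma 5.** *If $\Gamma_k$ has full column rank, then user $k$ recovers its file for every demand.*

*Proof.* By Laplace expansion, the coefficient of $X_T$ in (3) is the determinant of $H[G,T]$ with the column $H[G,\{k\}]$ placed in front. This vanishes if $k\in T$. Otherwise it is $\pm\det H[G,T\cup\{k\}]$, with a sign independent of $G$.

If $k\notin T$, then user $k$ has cached every term of $X_T$ with $j\ne k$. After removing these terms, it holds
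$$\sum_{S\in\mathcal F_k}\det H[G,S]\,(\pm W_{d_k,S}),\qquad G\in\mathcal G.$$
Since $\Gamma_k$ has full column rank, these values determine all its missing packets. ∎

**Theorem 1.** *Let $w$ be a merge-closed placement on the $m$-subsets of $\mathbb Z_K$, where $1\le m\le K-1$, and let $N\ge m$. Then*
$$R_{\rm opt}(w)=\frac{\lambda(w)}F=\frac{m(m+1)}{KF}\sum_S\frac{w(S)}{s(S)+1}.$$
*Over every finite field with more than $mF$ elements, this rate is attained by a linear scheme in which each packet is one field symbol.*

*Proof.* First let $w$ be a family $\mathcal F$, and let $\mathcal G$ be its model (1). By Lemma 3, $\phi_k$ maps $\mathcal F_k$ into $\mathcal G$. Hence
$$P_k(H)=\det\Big(\det H[\phi_k(S'),S]\Big)_{S',S\in\mathcal F_k}$$
is, up to sign, a minor of $\Gamma_k$ that uses all its columns. By Lemma 4, it is a nonzero polynomial in the entries of $H$.

The product $\prod_kP_k$ has degree at most $\sum_k|\mathcal F_k|=m|\mathcal F|$ in each variable. So it is nonzero at some matrix $H$ over $\mathbb F$ whenever $|\mathbb F|>m|\mathcal F|$. With this $H$, Lemmas 5 and 2 show that Construction 1 serves every demand with $|\partial\mathcal G|=\lambda(\mathcal F)$ transmissions.

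A general $w$ is the sum of the nonempty families $\{S:w(S)\ge j\}$, $j\ge1$. Each is merge-closed and has at most $F$ members. Serving them separately takes $\lambda(w)$ transmissions, because $\lambda$ is linear. This is optimal by Lemma 1. The second formula follows from Lemma 2 and linearity. ∎

The matrix $H$ does not depend on the demand, and only the converse uses $N\ge m$. For binary files, packets of $\lfloor\log_2(mF)\rfloor+1$ bits suffice. A polynomial number of packets therefore still gives a polynomial file size.

We now specialize to bounded subsets. Let $C(K,m,\ell)$ be the number of members of $\mathcal B_{K,\ell}(m)$ containing a given user. By [6, Lemma 3],
$$C(K,m,\ell)=\sum_{i=1}^m(-1)^{i-1}\binom mi\binom{K-1-i(\ell-1)}{m-1},$$
where $\binom ab=0$ for $a<b$. The scheme of [6] has $F=\frac KmC(K,m,\ell)$ and rate $R_{\rm SCS}=|\mathcal B_{K,\ell}(m-1)|/F$.

**Theorem 2.** *Let $2\le m\le K-1$, $0\le n\le t$, $\ell=t-n+1$ and $N\ge m$. For the placement $\mathcal B_{K,\ell}(m)$, the following hold.*

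1. *The optimal rate is*
$$R_{\rm opt}=\frac mK\cdot\frac{\sum_{j=1}^mC(t+j,j,\ell)}{C(K,m,\ell)}.$$
2. *$R_{\rm opt}<R_{\rm SCS}$ unless $\mathcal B_{K,\ell}(m)=\binom{\mathbb Z_K}m$.*
3. *If $2n<t$, then $F=K\binom{m+n-1}n$ and*
$$R_{\rm opt}=\frac{\binom{m+n}{n+1}+(n+1)\binom{m+n}{n+2}}F=\frac{m+n}K\left(\frac1{n+1}+\frac{m-1}{n+2}\right).\tag{4}$$

*Proof.* Write $\mathcal F=\mathcal B_{K,\ell}(m)$.

1) If $S\supseteq\{0,\dots,i-1\}$, contracting this arc to one user leaves the gaps of $S$ unchanged. So exactly $C(K-i+1,m-i+1,\ell)$ members of $\mathcal F$ contain the arc. Put $j=m-i+1$ and apply Theorem 1.

2) Map each pair $(i,S)$ counted by $\lambda(\mathcal F)$ to $T=S\setminus\{i-1\}$. This map is injective, since $i-1$ is the least non-member of $T$. Hence
$$\lambda(\mathcal F)\le|\partial\mathcal F|\le|\mathcal B_{K,\ell}(m-1)|.$$
If the two rates agree, the map is onto $\partial\mathcal F$. Then $T\cup\{0\}\in\mathcal F$ for every $T\in\partial\mathcal F$ with $0\notin T$. By rotation, the same holds with any user in place of $0$. So $\mathcal F$ is closed under exchanging one element, and it contains all $m$-sets.

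3) Now $\ell-1>t/2$, so a bounded $j$-subset of $\mathbb Z_{t+j}$ has exactly one gap of length at least $\ell-1$. To specify such a set containing $0$, choose the member that precedes this gap and place $\ell-1$ non-members after it. Then distribute the other $n$ non-members among the $j$ spaces. Thus
$$C(t+j,j,\ell)=j\binom{n+j-1}n=\binom{n+j-1}n+(n+1)\binom{n+j-1}{n+1}.$$
Taking $j=m$ gives $F$, and summing over $j\in[m]$ gives (4). ∎

If $2n+1<t$, the same count applies to the $(m-1)$-sets and gives $R_{\rm SCS}=\frac{m-1}{n+1}$. So for fixed $n$ and fixed $M/N\in(0,1)$, with $N\ge m$,
$$\frac{R_{\rm opt}}{R_{\rm SCS}}\longrightarrow\frac{n+1}{n+2}\left(1-\frac MN\right)\qquad(K\to\infty).$$
The table compares the two rates for the system plotted in [6], which has $K=50$ and $M/N=1/2$.

| $n$ | 0 | 1 | 2 | 3 | 6 | 11 |
|---|---|---|---|---|---|---|
| $F$ | 50 | 1250 | 16250 | 146250 | $3.0\cdot10^7$ | $2.1\cdot10^{10}$ |
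| $R_{\rm SCS}$ | 24 | 12 | 8 | 6 | 3.43 | 2 |
| $R_{\rm opt}$ | 6.5 | 4.42 | 3.42 | 2.83 | 1.95 | 1.39 |

When $2n<t$, the generic matrix can be replaced by a Fourier matrix, with a different family $\mathcal G$.

**Theorem 3.** *Let $m\ge2$, $0\le 2n<t$ and $\mathcal F=\mathcal B_{K,t-n+1}(m)$. Suppose $\beta\in\mathbb F$ has multiplicative order $K$. Take $I=\{0,\dots,m+2n\}$ and $H_{i,j}=\beta^{ij}$, and let $\mathcal G$ consist of the $m$-subsets of $I$ with at most one element $\ge m+n$. Then Construction 1 serves every demand at rate (4), which is optimal for $N\ge m$.*

*Proof.* We have $|\partial\mathcal G|=\binom{m+n}{m-1}+(n+1)\binom{m+n}{m-2}$, which is the numerator in (4). It remains to check the hypothesis of Lemma 5. Rotating the users only permutes the columns of $\Gamma_k$ and rescales its rows and columns, so we may take $k=0$. Put $u=m+n-1$.

*Step 1: a square matrix.* Let $G'$ be an $(m-1)$-subset of $\{0,\dots,u+n\}$ with at most one element $\ge u$. For $S\in\mathcal F_0$, evaluate the polynomials $1$ and $(z-1)z^i$, $i\in G'$, at the points $\beta^j$, $j\in S$. The determinant of these values is
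$$\det H[G',S\setminus\{0\}]\prod_{j\in S\setminus\{0\}}(\beta^j-1).$$
By multilinearity, this function of $S$ lies in the row space of $\Gamma_0$. The number of sets $G'$ is
$$\binom un+(n+1)\binom u{n+1}=m\binom un=|\mathcal F_0|.$$
So it suffices to show that the square matrix $\big(\det H[G',S\setminus\{0\}]\big)$ is nonsingular.

Let $V_0=\mathbb F^u$ and $V_1=\mathbb F^{n+1}$. Put $x_j=(\beta^{ij})_{0\le i\le u+n}\in V_0\oplus V_1$, and let $\bar x_j$ be its component in $V_0$. The column of the square matrix indexed by $S$ is the projection of $\bigwedge_{j\in S\setminus\{0\}}x_j$ to
$$E=\Lambda^{m-1}V_0\ \oplus\ (\Lambda^{m-2}V_0\otimes V_1).$$
We show that the span $E'$ of these columns is $E$.

*Step 2: sliding an arc.* For $0\le a\le u$, let $J_a=\{-a,\dots,u-a\}\setminus\{0\}$. The arc $J_a\cup\{0\}$ has $m+n$ elements, so all its $m$-subsets are bounded. The vectors $\bar x_j$, $j\in J_a$, form a Vandermonde basis of $V_0$. Hence the $x_j$, $j\in J_a$, span the graph of a linear map $\psi_a:V_0\to V_1$. It follows that $E'$ contains $\omega+D_{\psi_a}\omega$ for every $\omega\in\Lambda^{m-1}V_0$, where
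$$D_\psi(v_1\wedge\dots\wedge v_{m-1})=\sum_iv_1\wedge\dots\wedge\psi(v_i)\wedge\dots\wedge v_{m-1}.$$
As $D_\psi$ is linear in $\psi$, it suffices to show that the vectors $D_{\psi_a-\psi_{a-1}}\omega$, $a\in[u]$, span $\Lambda^{m-2}V_0\otimes V_1$.

For $a\in[u]$, let $\xi_a$ be the coordinate functional of $\bar x_{-a}$ in the basis $(\bar x_j)_{j\in J_a}$. The maps $\psi_a$ and $\psi_{a-1}$ agree on the other vectors of this basis. So $\psi_a-\psi_{a-1}=\xi_a(\cdot)\,b_a$ for some $b_a\in V_1$. Also $\xi_a(\bar x_{-a})=1$ and $\xi_a(\bar x_{-c})=0$ for $1\le c<a$, so $\xi_1,\dots,\xi_u$ is a basis of $V_0^*$.

*Step 3: any $n+1$ of the $b_a$ form a basis of $V_1$.* The vector $(0,b_a)$ is $x_{-a}$ minus a combination of the $x_j$, $j\in J_{a-1}$. Its coefficients thus annihilate $1,z,\dots,z^{u-1}$ on the $u+1$ distinct nodes $\beta^j$, $j\in J_a\cup J_{a-1}$. Up to a nonzero scalar, they are the coefficients of the divided difference on these nodes.

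The divided difference of $z^{u+i}$ is the complete homogeneous symmetric polynomial of degree $i$ in the nodes. So, up to that scalar, $b_a$ lists the coefficients of $y^0,\dots,y^n$ in
$$(1-y)\prod_{j=-a}^{u+1-a}(1-\beta^jy)^{-1}\equiv(1-y)\sum_{i=0}^n\gamma_i\,\beta^{-ai}y^i\pmod{y^{n+1}}.$$
Here $\gamma_i=\prod_{j=1}^i\frac{1-\beta^{u+1+j}}{1-\beta^j}$ by the $q$-binomial theorem, and $\gamma_i\ne0$ because $u+1+n=m+2n<K$. Up to scalars and an invertible map independent of $a$, the $b_a$ are therefore the Vandermonde vectors $(1,\beta^{-a},\dots,\beta^{-an})$. This proves the claim.

*Step 4: spanning.* Let $f_1,\dots,f_u$ be the basis of $V_0$ dual to $\xi_1,\dots,\xi_u$. For $Q\in\binom{[u]}{m-2}$, write $f_Q=\bigwedge_{c\in Q}f_c$. For every $a\in[u]\setminus Q$,
$$D_{\psi_a-\psi_{a-1}}(f_Q\wedge f_a)=f_Q\wedge b_a.$$
There are exactly $n+1$ such $a$, so these vectors span $f_Q\otimes V_1$ by Step 3. Hence $E'=E$. ∎

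Theorem 1 also shows that bounded subsets make good use of their packets.

**Corollary 1.** *Let $N\ge m$ and $n\ge0$. Every merge-closed placement with $F<\binom{m+n+1}{n+2}$ has $R_{\rm opt}\ge\frac{m(m+1)}{K(n+2)}$. Hence, for fixed $n$ and fixed $M/N\in(0,1)$, the rate (4) is asymptotically the least possible among merge-closed placements with $F=o(K^{n+2})$.*

*Proof.* The support of $w$ is a merge-closed family. If one of its members has at least $n+2$ gaps, then $\Sigma$ contains all subsets of some $(n+1)$-set. The number of members containing $0$ is then at least
$$\sum_j\binom{n+1}j\binom m{j+1}=\binom{m+n+1}{n+2},$$
contrary to the assumption. So $s(S)\le n+1$ on the support, and Theorem 1 gives the bound. Both this bound and (4) are asymptotic to $\frac{m^2}{K(n+2)}$. ∎

Finally, we apply Theorem 1 to the placements used in multi-access networks.

**Corollary 2.** *Let $c_1,\dots,c_r$ be positive integers with sum $t$. Take one packet for each $r$-tuple of disjoint arcs of lengths $c_1,\dots,c_r$, known to exactly the users in these arcs. If $N\ge m$, then*
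$$R_{\rm opt}=\frac{m(m+r)}{K(r+1)}.$$

*Proof.* Here $w(S)$ counts the tilings of the gaps of $S$ by the $r$ labeled arcs. It depends only on the gap lengths. Concatenating the tilings of two gaps is injective, so $w$ is merge-closed.

The tuples avoiding $\{0,\dots,i-1\}$ correspond to linear arrangements of $r$ labeled arcs and $m-i$ unlabeled points. There are $r!\binom{m-i+r}r$ of these. Thus $\lambda(w)=r!\binom{m+r}{r+1}$ and $F=\frac Km\,r!\binom{m+r-1}r$, and Theorem 1 applies. ∎

Scaling $w$ by a constant does not change the rate in Theorem 1. Equal lengths therefore recover the rate of [10, Theorem 1]. The lengths $(c,1,\dots,1)$ give the placement of [11]. In Example 2 of that paper, where $K=7$ and the lengths are $(2,1)$, the optimum is $40$ transmissions, compared with the $56$ used there.

**Remark 2.** Theorem 2 does not follow from Corollary 2 by memory sharing. In Example 1, the only arc placements supported on $\mathcal B_{7,4}(3)$ have lengths $(4)$ or $(1,3)$, up to order. Both give a set with one gap at least twice the weight of a set with two gaps. The bounded-subset placement gives them equal weight.

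## V. Conclusions

For $N\ge m$ and a large enough field, we found the exact optimal delivery rate of every merge-closed placement, including all the bounded-subset placements of Song, Cai and Shi. For the latter, it suffices to send suitable linear combinations of their own XOR messages.

These results concern fixed placements, and do not determine the best rate over all placements with polynomial subpacketization. We also leave open the optimal rate for $N<m$, and whether the rate of Theorem 1 can always be attained with one-bit packets.
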